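# Fair Linear Classifiers That Are Stable Under Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair classification algorithms can change many of their decisions when they are retrained on fresh data. Huang and Vishnoi proposed a regularizer against this effect and evaluated it by the disagreement between independently trained linear classifiers. We prove that this disagreement can be made arbitrarily small on every distribution. Using a random seed that is kept between trainings, our algorithm outputs a single linear classifier that is nearly fair, nearly as accurate as the best fair linear classifier, and changes few decisions under retraining. Its sample size is polynomial in the dimension and the inverse error parameters. We assume no margin, norm bound, bit precision or convexity. Even without fairness constraints, such a guarantee for noisy labels was, to our knowledge, known only for thresholds on a line. The result extends to decision trees and threshold networks. We also show that the seed is necessary, even for linearly separable labels. Our guarantee is statistical: the algorithm is not computationally efficient.

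## 1 Introduction

A lender that refits a fair scoring rule on a fresh sample of the same population would like nearly every applicant to receive the same decision as before. Friedler et al. [11] found that fair classification algorithms can be quite sensitive to the training sample. In response, Huang and Vishnoi [16] added a norm penalty to convex fair classification programs, such as that of [23], and analyzed uniform stability [4].

Their experiments use linear classifiers and report three quantities: accuracy, statistical rate, and stab, the number of test predictions on which two trained classifiers disagree. Their analysis instead concerns a convex loss, a convex substitute for the fairness constraint, and real-valued scores. It reaches hard predictions only when few individuals lie near the decision boundary. This leaves the following question.

> Can a linear classifier be accurate, fair and stable under retraining, as these properties are actually measured, on every distribution?

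The usual remedies do not answer it. The fair linear classifiers form a non-convex set, so averaging weights can destroy fairness. Averaging predictions and rounding at random replaces the linear rule by a lottery. Rounding weights to a fixed grid requires a margin or bounded precision. Finally, making two trainings return identical classifiers is impossible even for thresholds on the real line [1, 5].

### 1.1 Our contributions

We answer the question affirmatively (Theorem 3.1). The result holds for every subclass of linear classifiers, so restrictions such as sparsity or nonnegative weights can be kept. It allows any Lipschitz constraint on group acceptance rates, including the 80% rule and equalized odds. The same algorithm is $O(1/N)$-stable under the replacement of one of $N$ samples, in both senses considered in [16]. The result extends to classifiers built from several linear tests (Corollary 3.4).

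The two trainings share only a random seed. Without one, fairness alone can force constant disagreement at every sample size (Proposition 3.5).

Our main tool is a way to describe every linear classifier by polynomially many bits, relative to an unknown distribution (Theorem 3.2). Two parties holding independent samples decode such a description into nearly the same decisions, although they may share no data point and no digit of the weights.

### 1.2 Other related work

Impagliazzo et al. [17] introduced replicability, which asks for identical outputs under a shared seed. Halfspaces with a margin are replicably learnable [17, 18], as are finite classes [5].

The closest work is that of Hopkins, Impagliazzo and Ye [14], whose *approximate replicability* is our notion of stability. Their agnostic learner for general VC classes is improper: it rounds an average of classifiers at random. They obtain proper learners for realizable labels, with a shared pool of unlabeled data, and for one-dimensional thresholds. Theorem 3.1 gives a proper agnostic learner for halfspaces in every dimension, with constraints and without shared data. Zhang [24] determines the sample complexity of the related pointwise notion. Stability under one replaced or deleted sample is studied in [6, 21, 22].

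We use several known ideas.

- Lemma 5.1 is a form of Forster's transform [9] with a prescribed spectrum, as in Franks [10]. Iterated Forster transforms were used for learning in [8, 15].
- The monotonicity behind Lemma 5.2 was suggested by Hamilton and Moitra's treatment of the Paulsen problem [13].
- Lemma 5.5 is a quantitative relative of Furstenberg's lemma on invariant measures on projective space [12].
- We also use the exponential mechanism [20], correlated sampling [19], small synthetic datasets [2] and subsampling [21].

The new step combines Lemmas 5.2 and 5.5 so that errors do not compound along a sequence of Forster transforms.

## 2 Our Model

### 2.1 Preliminaries

Let $\mathcal X=\{x\in\mathbb R^d:x_d=1\}$ with $d\ge2$, where the last coordinate provides an intercept. An individual $(X,Z,Y)$ is drawn from a distribution $D$ on $\mathcal X\times[p]\times\{-1,1\}$. Here $Z$ is the sensitive attribute and $Y$ is the label.

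The linear classifier with weights $w$ predicts $1$ if $\langle w,x\rangle\ge0$ and $-1$ otherwise. Let $\mathcal H$ be any set of linear classifiers. The risk of $h$ is $R_D(h)=\Pr[h(X)\ne Y]$.

Fix events $\mathcal E_1,\dots,\mathcal E_J$ concerning $(X,Z,Y)$, and a function $\Phi:[0,1]^J\to\mathbb R$ that is 2-Lipschitz in the maximum norm. Put
$$r_j(h)=\Pr[h(X)=1\mid\mathcal E_j],\qquad \Omega_D(h)=\Phi(r_1(h),\dots,r_J(h)).$$
We call $h$ *fair* if $\Omega_D(h)\le0$. For the 80% rule on the statistical rate, take $\mathcal E_j=\{Z=j\}$ and $\Phi(r)=\max_{i,j}(0.8r_i-r_j)$. For equalized odds, condition on the label as well. The events may overlap.

A subscript $S$ denotes the same quantity under the empirical distribution of a training set $S$, with $r_j=0$ if $\mathcal E_j$ does not occur in $S$. We write $(a)_+=\max(a,0)$ and $\widehat v=v/\|v\|$. Norms are Euclidean or operator norms unless marked. We adopt the usual measurability conventions of learning theory.

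### 2.2 Stability measure

A seeded algorithm maps a training set $S$ and a data-independent random seed to a classifier $\mathcal A_S$.

**Definition 2.1 (Retraining instability).** For independent $S,S'\sim D^N$, an independent test point $X$, and one seed used in both runs,
$$\mathrm{stab}_D(\mathcal A)=\Pr[\mathcal A_S(X)\ne\mathcal A_{S'}(X)].$$

This is the population form of the metric in [16], divided by the size of the test set.

### 2.3 The stable and fair optimization problem

Our benchmark is
$$\mathrm{OPT}(D)=\inf_{h\in\mathcal H}R_D(h)\quad\text{s.t.}\quad\Omega_D(h)\le0.\tag{Fair}$$
We call $D$ *$q$-feasible* if this program is feasible and every $\mathcal E_j$ has probability at least $q$.

We stabilize the program by first choosing a name for its solution.

**Definition 2.2 (Naming scheme).** A *$\rho$-naming scheme* for $\mathcal H$ consists of a finite set $\Sigma$ of names, a tolerance $\delta\in(0,1)$, a sample bound $N_1(\cdot,\cdot)$, and a *misfit* $\mathrm{mis}_\nu:\Sigma\times\mathcal H\to[0,2]$ for each distribution $\nu$ on $\mathcal X$. For every $\nu$ we require:

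- **(N1)** Every $h\in\mathcal H$ has a name $s$ with $\mathrm{mis}_\nu(s,h)\le\delta/2$.
- **(N2)** If $\mathrm{mis}_\nu(s,h)<\delta$ and $\mathrm{mis}_\nu(s,h')<\delta$, then $\nu(h\ne h')\le\rho$.
- **(N3)** If $\nu_N$ is the empirical distribution of $N\ge N_1(\alpha,\zeta)$ draws from $\nu$, then $\sup_{s,h}|\mathrm{mis}_{\nu_N}(s,h)-\mathrm{mis}_\nu(s,h)|\le\alpha$ with probability at least $1-\zeta$.

We write $\mathrm{mis}_D$ and $\mathrm{mis}_S$ for the misfits under the feature marginals. Given a scheme and parameters $\varepsilon,\zeta$, define
$$\Gamma_S(s,h)=R_S(h)+\frac2\varepsilon\big(\Omega_S(h)\big)_++\frac8\delta\Big(\mathrm{mis}_S(s,h)-\frac\delta2\Big)_+,\qquad F_S(s)=\inf_{h\in\mathcal H}\Gamma_S(s,h).$$
The seed contains independent standard exponential variables $(\omega_s)_{s\in\Sigma}$. With $\tau=\frac4\varepsilon\ln\frac{4|\Sigma|}{\zeta}$, our algorithm solves
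$$\min_{s\in\Sigma}\ F_S(s)+\frac1\tau\ln\omega_s.\tag{Named-Fair}$$
For the winning name $s$, it returns some $h\in\mathcal H$ with $\Gamma_S(s,h)\le F_S(s)+\varepsilon/4$, chosen by a fixed rule.

## 3 Theoretical Results

### 3.1 Main theorem for Program (Named-Fair)

**Theorem 3.1 (Stability, fairness and accuracy guarantee).** Let $\mathcal H$ be any set of linear classifiers and let $\varepsilon,\rho,\zeta\in(0,1/2)$. There is
$$N_0=\mathrm{poly}(d,\,1/\varepsilon,\,1/\rho,\,1/\zeta,\,1/q,\,\log 2J)$$
such that, for each $N\ge N_0$, some seeded algorithm $\mathcal A$ with outputs in $\mathcal H$ has the following property. For every $q$-feasible $D$, with probability at least $1-\zeta$ over the seed and independent $S,S'\sim D^N$,
$$R_D(\mathcal A_S)\le\mathrm{OPT}(D)+\varepsilon,\qquad\Omega_D(\mathcal A_S)\le\varepsilon,\qquad\Pr_X[\mathcal A_S(X)\ne\mathcal A_{S'}(X)]\le\rho .$$
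In particular, $\mathrm{stab}_D(\mathcal A)\le\rho+\zeta$.

Moreover, on any two training sets that differ in one position, $\mathcal A$ returns the same classifier with probability at least $1-N_0/N$ over the seed.

The last statement gives prediction stability $N_0/N$, and uniform stability $N_0/N$ for the seed-averaged 0–1 loss. The theorem rests on the following geometric result.

**Theorem 3.2 (Short names for linear classifiers).** For every $\rho\in(0,1/2)$, the class of all linear classifiers has a $\rho$-naming scheme with
$$\log|\Sigma|,\ 1/\delta\le\mathrm{poly}(d/\rho),\qquad N_1(\alpha,\zeta)\le\mathrm{poly}(d/\rho,\,1/\alpha,\,\log(1/\zeta)).$$

**Remark 3.3.** To enforce the 80% rule with no violation, apply Theorem 3.1 to $\Phi+\varepsilon$ with $\varepsilon\le0.2$. The benchmark becomes the best classifier that meets the rule with slack $\varepsilon$. This program is feasible whenever $\mathcal H$ contains the classifier that accepts everyone.

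We have not optimized the polynomial $N_0$, and its degree in $d$ exceeds 100. Polynomial dependence on $d$, $1/\varepsilon$ and $1/(\rho+\zeta)$ is necessary even without constraints [14].

### 3.2 Other model classes

Theorem 3.1 applies after any finite-dimensional feature map. This covers polynomial kernels and group-specific linear rules. It also extends to combinations of linear tests.

**Corollary 3.4.** Let $\mathcal B$ be a set of Boolean functions of $k$ bits. Suppose each member of $\mathcal H$ has the form $\chi(h_1,\dots,h_k)$, with $\chi\in\mathcal B$ and linear classifiers $h_i$. Then Theorem 3.1 holds with $N_0$ polynomial also in $k$ and $\log|\mathcal B|$.

*Proof.* Take the scheme of Theorem 3.2 for $\rho/k$ and use the names $(\chi,s_1,\dots,s_k)$. Define the misfit of $h$ as the infimum of $\max_i\mathrm{mis}_\nu(s_i,h_i)$ over representations $h=\chi(h_1,\dots,h_k)$, or as 2 if there is none. Properties (N1) and (N3) are inherited, and (N2) follows from a union bound. The class has at most $|\mathcal B|(2N+1)^{dk}$ labelings of $N$ points. Section 4 uses only a naming scheme and such a growth bound. ∎

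For decision trees with $k$ splits and networks of $k$ threshold gates, $\log|\mathcal B|$ is polynomial in $k$.

### 3.3 The seed is necessary

Shared randomness is known to be necessary for agnostic learning [14]. In the next example the labels are separable and the law of $(X,Y)$ is fixed, so only the fairness constraint causes instability.

**Proposition 3.5.** Consider all linear classifiers in the plane and the 80% rule. There are $\frac12$-feasible distributions $(D_t)_{t\in[0,1]}$, sharing one linearly separable law of $(X,Y)$, such that the following holds for every $N$. Suppose an algorithm achieves $R_{D_t}\le\mathrm{OPT}(D_t)+0.1$ and $\Omega_{D_t}\le0.1$ with probability at least $2/3$ on each $D_t$. If it is deterministic, or its two runs use independent coins, then their expected disagreement is at least $1/8$ on some $D_t$.

*Proof.* Take non-collinear points $a,b_1,b_2$ with labels $1,-1,-1$. Let $Z$ be uniform on two groups, in which $X$ has the respective laws
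$$\Big(\frac12,\frac14,\frac14\Big)\pm\frac16(-1,\ t,\ 1-t).$$
Accepting $\{a\}$ gives $\Omega=0.2$. Accepting $\{a,b_1\}$ or $\{a,b_2\}$ gives risk $1/4$, with $\Omega=0.15-0.3t$ and $\Omega=0.3t-0.15$ respectively. Every other set has risk at least $1/2$. Hence $\mathrm{OPT}(D_t)=1/4$.

The algorithm therefore accepts $b_1$ with probability at most $1/3$ at $t=0$, and at least $2/3$ at $t=1$. This probability is a polynomial in $t$, so it equals $1/2$ somewhere. There, two independent runs disagree on $b_1$ with probability $1/2$, and $b_1$ has mass $1/4$. ∎

## 4 Proof of Theorem 3.1

We use the scheme of Theorem 3.2. The seed also selects $N_0$ of the $N$ positions uniformly at random, and we run Program (Named-Fair) on those samples. This proves the last statement of the theorem, and lets us assume $N=N_0$.

Let $\Gamma_D$ and $F_D$ be the population versions of $\Gamma_S$ and $F_S$. Put $\alpha=\zeta/(8\tau)\le\varepsilon/4$. Call $S$ *typical* if $|\Gamma_S-\Gamma_D|\le\alpha$ on $\Sigma\times\mathcal H$.

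For $N_0$ of the stated size, $S$ is typical with probability at least $1-\zeta/4$. For the misfit this follows from (N3). For the other terms, apply the VC uniform convergence bound to the events $\{h(X)\ne Y\}$, $\{h(X)=1\}\cap\mathcal E_j$ and $\mathcal E_j$. Errors of at most $\alpha'\le q/2$ in these probabilities change each $r_j$ by at most $4\alpha'/q$.

Let $s^\star$ minimize $F_D(s)+\frac1\tau\ln\omega_s$. Then $\Pr[s^\star=s]=\pi_s$, where $\pi_s\propto e^{-\tau F_D(s)}$. By (N1), $\min_sF_D(s)\le\mathrm{OPT}(D)$. Therefore
$$\Pr[F_D(s^\star)>\mathrm{OPT}(D)+\varepsilon/4]\le|\Sigma|e^{-\tau\varepsilon/4}=\zeta/4.$$
The variables $\omega_s/\pi_s$ are independent exponentials with rates $\pi_s$. So $s^\star$ beats every other name by more than $2\alpha$ with probability
$$\sum_s\frac{\pi_s}{\pi_s+e^{2\tau\alpha}(1-\pi_s)}\ge e^{-2\tau\alpha}\ge1-\zeta/4.$$

With probability at least $1-\zeta$, both favorable events for the seed occur and both $S$ and $S'$ are typical. Both runs then choose $s^\star$, and each returned classifier $h$ satisfies
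$$\Gamma_D(s^\star,h)\le F_D(s^\star)+\varepsilon/4+2\alpha\le\mathrm{OPT}(D)+\varepsilon\le2.$$
All three terms of $\Gamma_D$ are nonnegative. Hence $R_D(h)\le\mathrm{OPT}(D)+\varepsilon$, $\Omega_D(h)\le\varepsilon$ and $\mathrm{mis}_D(s^\star,h)\le3\delta/4$. Property (N2) bounds the disagreement by $\rho$. ∎

## 5 Proof of Theorem 3.2

A *frame* is an upper triangular $d\times d$ matrix with positive diagonal. Frames form a group. In the frame $A$, a point $x$ appears as the unit vector $\widehat{Ax}$.

A name will record how the population and the classifier appear in a sequence of frames. Each frame is adapted to the individuals whom the earlier frames left near the decision boundary. The frames themselves are not recorded, since they may need unbounded precision. We must therefore show that two sequences of frames fitting one name place most individuals in nearly the same positions.

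Throughout, let
$$\lambda=\frac{2}{d(d+1)}\ge\frac1{d^2},\qquad\Lambda=\lambda\,\mathrm{diag}(1,2,\dots,d).$$
Then $\operatorname{tr}\Lambda=1$ and $\|\Lambda\|\le2/3$.

### 5.1 Balanced frames

**Lemma 5.1.** Let $V$ be a finitely supported random nonzero vector. Suppose every proper linear subspace has probability less than $\lambda$. Then there is a frame $A$ such that $u=\widehat{AV}$ satisfies $\mathbb E\,uu^\top=\Lambda$.

*Proof.* Normalize so that $\|V\|=1$, and let $p_0<\lambda$ be the largest probability of a proper subspace. Consider the scale-invariant function
$$\Psi(A)=\mathbb E\ln\|AV\|-\sum_k\Lambda_{kk}\ln A_{kk}.$$
The support is finite, so there is $c\in(0,1)$ such that, for every unit vector $b$, the support points with $|\langle b,v\rangle|<c$ lie in a proper subspace.

Suppose $\|A\|=1$. Taking $b$ to be a top right singular vector shows that $\|AV\|\ge c$ with probability at least $1-p_0$. Also $\|AV\|\ge\det A$ always, and $A_{kk}\le1$. Thus
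$$\Psi(A)\ge\ln c+(\lambda-p_0)\ln(1/\det A),$$
so $\Psi$ attains its minimum at some frame $A$. For upper triangular $B$, differentiating $\Psi((I+tB)A)$ at $t=0$ gives $\mathbb E\,u^\top Bu=\operatorname{tr}(B\Lambda)$. Since $\mathbb E\,uu^\top$ is symmetric, it equals $\Lambda$. ∎

Let $g$ be a frame with singular values $\sigma_1\ge\dots\ge\sigma_d$. Call $j\in[d-1]$ a *gap* if $\sigma_j\ge16\sigma_{j+1}$. At a gap, let $Q_j$ and $Q_j'$ be the orthogonal projections onto the spans of the top $j$ right and left singular vectors, respectively. Then
$$\|Q_j'gv\|\ge\sigma_j\|Q_jv\|,\qquad\|(I-Q_j')gv\|\le\sigma_{j+1}\|(I-Q_j)v\|.\tag{1}$$
Call $g$ *tame* if $\|Q_j-Q_j'\|\le1/5$ at every gap. Every diagonal frame is tame, however ill-conditioned. A large shear is not.

**Lemma 5.2.** Let $g$ be a frame, $u$ a random unit vector, and $u'=\widehat{gu}$. If both $\mathbb E\,uu^\top$ and $\mathbb E\,u'u'^\top$ are within $1/(2000d^3)$ of $\Lambda$, then $g$ is tame.

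*Proof.* Fix a gap and drop its index. By (1), for every unit vector $v$,
$$\|Q'\widehat{gv}\|^2\ge\phi(\|Qv\|^2),\qquad\text{where }\phi(\kappa)=\frac{2\kappa}{1+\kappa}\ge\kappa.\tag{2}$$

Let $P_k$ project onto the span of the first $k$ coordinate vectors. This subspace is $g$-invariant. Let $\kappa_i$ and $\kappa_i'$ be the ordered eigenvalues of the compressions of $Q$ and $Q'$ to it. Since $\phi$ is increasing, (2) and the Courant–Fischer formula give $\kappa_i'\ge\phi(\kappa_i)$. Hence
$$\kappa_i'-\kappa_i\ge\tfrac12\kappa_i'(1-\kappa_i)\ge\tfrac12\max\{\kappa_i(1-\kappa_i),\ \kappa_i'(1-\kappa_i')\}.$$
We have $\sum_i\kappa_i(1-\kappa_i)=\|(I-P_k)QP_k\|_F^2$, and likewise for $Q'$. Therefore
$$\Delta_k:=\operatorname{tr}((Q'-Q)P_k)\ge\tfrac12\max\{\|(I-P_k)QP_k\|_F^2,\ \|(I-P_k)Q'P_k\|_F^2\}.\tag{3}$$

Put $\Delta=\sum_{k=1}^{d-1}\Delta_k$. Since $\Lambda=\lambda(dI-\sum_{k<d}P_k)$ and $\operatorname{tr}Q=\operatorname{tr}Q'$, we have $\operatorname{tr}((Q'-Q)\Lambda)=-\lambda\Delta$. By (2) and the hypothesis,
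$$0\le\mathbb E\|Q'u'\|^2-\mathbb E\|Qu\|^2\le-\lambda\Delta+\frac{2d}{2000d^3}.$$
So $\Delta\le10^{-3}$.

Every entry below the diagonal occurs in some block in (3). Thus the off-diagonal parts of $Q$ and $Q'$ each have Frobenius norm at most $2\sqrt\Delta$. The $k$-th diagonal entry of $Q'-Q$ is $\Delta_k-\Delta_{k-1}$, where $\Delta_0=\Delta_d=0$. Hence $\|Q-Q'\|\le4\sqrt\Delta+\Delta<1/5$. ∎

### 5.2 A tame frame that preserves a distribution moves few points

**Lemma 5.3.** If all eigenvalues of a real $d\times d$ matrix $G$ are real and positive, then for every $v\ne0$,
$$\sum_{k\ge0}\angle(G^kv,G^{k+1}v)\le\pi(d-1).$$

*Proof.* This is the classical rule of signs. Suppose a sequence $(y_k)$ has $l\ge2$ nonzero terms of alternating signs, and let $c>0$. Considering the increments of $y_k/c^k$ shows that $(y_{k+1}-cy_k)$ has $l-1$ such terms.

Take $y_k=\langle b,G^kv\rangle$. By Cayley–Hamilton, applying this operation once for each eigenvalue gives the zero sequence. So $(y_k)$ has at most $d-1$ sign changes. For a uniformly random unit vector $b$, the signs of $y_k$ and $y_{k+1}$ differ with probability $\angle(G^kv,G^{k+1}v)/\pi$. Take expectations. ∎

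**Lemma 5.4.** Let $j$ be a gap of a tame frame $g$. Then the $j$ largest eigenvalues of $g$ are strictly larger than the rest, and their spectral projection $\Pi_j$ satisfies $\|\Pi_j\|,\|I-\Pi_j\|\le2$. Moreover,
$$\|gv\|\ge\frac{\sigma_j}{\sqrt2}\|v\|\ \text{ on }\operatorname{ran}\Pi_j,\qquad\|gv\|\le\sqrt2\,\sigma_{j+1}\|v\|\ \text{ on }\ker\Pi_j.\tag{4}$$

*Proof.* Consider the $j$-dimensional subspaces whose vectors all satisfy $\|(I-Q_j)v\|\le\|Q_jv\|$. They are the graphs of the linear maps $\operatorname{ran}Q_j\to\ker Q_j$ of norm at most 1, and these maps form a compact convex set. For such $v$, (1) and tameness give
$$\|gv\|\ge\frac{\sigma_j}{\sqrt2}\|v\|,\qquad\|(I-Q_j')gv\|\le\frac{\|gv\|}{16},\qquad\|(I-Q_j)gv\|\le0.27\|gv\|.$$
So $g$ maps this family continuously into itself. Brouwer's theorem gives an invariant member $U$, and its vectors satisfy $\|(I-Q_j)v\|\le0.27\|v\|$.

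The same argument for $g^{-1}$ gives an invariant subspace $U'$ of dimension $d-j$. On it, $\|gv\|\le\sqrt2\sigma_{j+1}\|v\|$ and $\|Q_jv\|\le\|v\|/16$.

Unit vectors in $U$ and $U'$ have inner product at most $0.27+1/16<1/2$ in absolute value. The subspaces are therefore complementary, and both associated projections have norm at most 2. The two bounds on $\|gv\|$ show that all eigenvalues on $U$ exceed those on $U'$. ∎

Fix an integer $K\ge2$ and put $M=2^{50dK}$. For a matrix $B$, let $\varphi_B(v)$ be $v^\top Bv$ clipped to $[-1,1]$. For random unit vectors, or their laws, define
$$\mathrm{dist}(u,u')=\sup_{\|B\|\le M}|\mathbb E\varphi_B(u)-\mathbb E\varphi_B(u')|.$$
Each of these tests is $2M$-Lipschitz on the sphere.

**Lemma 5.5.** Let $g$ be a tame frame, $u$ a random unit vector, and $u'=\widehat{gu}$. Then
$$\mathbb E\|u-u'\|\le\frac{7d}K+100\,d^2K^2\,\mathrm{dist}(u,u').$$

*Proof.* Write $\beta=\mathrm{dist}(u,u')$ and $L=20dK$. We will use the inequality $\|\widehat y-\widehat{y'}\|\le2\|y-y'\|/\|y\|$.

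*Step 1: few points cross a gap.* For a gap $j$, put
$$\ell_j(v)=\log_2\frac{\|\Pi_jv\|}{\|(I-\Pi_j)v\|}\in[-\infty,\infty].$$
By (4), $\ell_j(u')\ge\ell_j(u)+3$, and infinite values are preserved. For each integer $|k|\le L+2$, let $B_k$ be the symmetric matrix of the form
$$2^{|k|+2}\big(2^{-k}\|\Pi_jv\|^2-2^k\|(I-\Pi_j)v\|^2\big).$$
Then $\|B_k\|\le2^{2L+8}\le M$.

For a unit vector $v$, the two terms in parentheses have sum at least $2^{-|k|-1}$. If $|\ell_j(v)-k|\ge1$, one is at least four times the other. Hence $\varphi_{B_k}(v)=1$ when $\ell_j(v)\ge k+1$, and $\varphi_{B_k}(v)=-1$ when $\ell_j(v)\le k-1$.

It follows that $\varphi_{B_k}(u')-\varphi_{B_k}(u)$ is always nonnegative. It equals 2 when $[\ell_j(u),\ell_j(u')]$ contains $[k-1,k+1]$, so this event has probability at most $\beta/2$.

Call $u$ *settled* if, at every gap, $\ell_j(u)\ge L$ or $\ell_j(u')\le-L$. If $u$ is not settled, some interval $[\ell_j(u),\ell_j(u')]$ has length at least 3 and meets $(-L,L)$. It then contains one of the intervals $[k-1,k+1]$ above. Thus
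$$\Pr[u\text{ is not settled}]\le d(L+3)\beta\le21d^2K\beta.\tag{5}$$

*Step 2: on settled points, $g$ acts like a well-conditioned matrix.* Let $\mathcal J$ consist of $0$, $d$ and the gaps, with $\Pi_0=0$ and $\Pi_d=I$. For nonzero $j\in\mathcal J$ with predecessor $j^-$, let $W_j=\Pi_j-\Pi_{j^-}$. These spectral projections sum to $I$ and have norm at most 4.

On $\operatorname{ran}W_j$, (4) and the absence of intermediate gaps show that $g/\sigma_j$ stretches vectors by factors between $1/\sqrt2$ and $\sqrt2\cdot16^{d-1}$. Hence
$$G=\sum_{j\in\mathcal J\setminus\{0\}}\sigma_j^{-1}gW_j$$
has positive eigenvalues and satisfies $\|G\|,\|G^{-1}\|\le2^{5d}$.

Suppose $u$ is settled. Let $j$ be the first gap with $\ell_j(u)\ge L$, or $j=d$ if there is none. For both $v=u$ and $v=u'$, the norms $\|(I-\Pi_j)v\|$ and $\|\Pi_{j^-}v\|$ are at most $2^{1-L}$. So $\|v-W_jv\|\le2^{2-L}$. Since $W_ju'$ is a positive multiple of $GW_ju$,
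$$\|u'-\widehat{Gu}\|\le2^{10d+4-L}.\tag{6}$$

*Step 3: the orbits of $G$ are short.* Put $\psi_k(v)=\angle(G^kv,G^{k+1}v)$. For $0\le k<K$, this function is $2^{10dK+3}$-Lipschitz on the sphere, and $\psi_k(\widehat{Gv})=\psi_{k+1}(v)$. By (5) and (6),
$$|\mathbb E\psi_k(u')-\mathbb E\psi_{k+1}(u)|\le K^{-2}+21\pi d^2K\beta.\tag{7}$$

For a uniformly random unit vector $b$, consider the quadratic form
$$2^{30dK}\langle b,G^kv\rangle\langle b,G^{k+1}v\rangle.$$
Its matrix has norm at most $M$. For a unit vector $v$, its absolute value is at least 1 unless $|\langle b,\widehat{G^kv}\rangle|$ or $|\langle b,\widehat{G^{k+1}v}\rangle|$ is below $2^{-10dK}$. That event has probability at most $2\sqrt d\,2^{-10dK}\le K^{-2}$. So the clipped form, averaged over $b$, is within $K^{-2}$ of $1-2\psi_k(v)/\pi$. Therefore
$$|\mathbb E\psi_k(u)-\mathbb E\psi_k(u')|\le\tfrac\pi2(\beta+2K^{-2}).\tag{8}$$

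By (7) and (8), consecutive values of $\mathbb E\psi_k(u)$ differ by at most $5K^{-2}+70d^2K\beta$. By Lemma 5.3, some $k<K$ has $\mathbb E\psi_k(u)\le\pi d/K$. Hence
$$\mathbb E\psi_0(u)\le(\pi d+5)/K+70d^2K^2\beta.$$
Finally, (5) and (6) give $\mathbb E\|u-u'\|\le\mathbb E\psi_0(u)+K^{-2}+42d^2K\beta$. This implies the lemma. ∎

### 5.3 The naming scheme

Set
$$T=\Big\lceil d^2\ln\frac4\rho\Big\rceil,\qquad\theta=\frac{\rho}{12000\,d^3T},\qquad K=\Big\lceil\frac{14d}\theta\Big\rceil,\qquad\delta=\frac{\theta}{400\,d^2K^2}.$$
Let $M=2^{50dK}$ and $n=\lceil10^3d^2\delta^{-2}\ln(100M/\delta)\rceil$. Fix a net $\mathcal N$ of the unit sphere with mesh $\delta/(16M)$ and at most $(48M/\delta)^d$ points.

A *name* is a list $s=(a_t,\mu_t)_{t\le T}$, where $a_t\in\mathcal N$ and $\mu_t$ is uniform on a multiset of $n$ points of $\mathcal N$. Thus
$$\log|\Sigma|\le T(n+1)\log|\mathcal N|=\mathrm{poly}(d/\rho).$$

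To handle distributions concentrated on subspaces, we add vanishing noise. Let $\xi$ be uniform on a fixed set of $3^{T+1}d^3$ points of norm at most $1/2$, no $d+1$ of which lie on an affine hyperplane.

Given $\nu$, a name $s$, frames $A_1,\dots,A_T$ and $\eta\in(0,1]$, draw $X\sim\nu$ independently of $\xi$ and put
$$\tilde X=X+\eta\xi,\qquad u_t=\widehat{A_t\tilde X},\qquad m_t=\prod_{i<t}\big(1-\langle a_i,u_i\rangle^2\big).$$
Here $\tilde X\ne0$ because $X_d=1$. For a classifier $h$, consider the three errors
$$\mathrm{dist}(u_t,\mu_t),\qquad\big\|\mathbb E\,m_t(u_tu_t^\top-\Lambda)\big\|,\qquad\mathbb E\big(-h(X)\langle a_t,u_t\rangle\big)_+.\tag{9}$$
Let $\mathrm{mis}^\eta_\nu(s,h)$ be the infimum, over $A_1,\dots,A_T$, of the largest error in (9) over $t\le T$. Define
$$\mathrm{mis}_\nu(s,h)=\limsup_{\eta\to0}\mathrm{mis}^\eta_\nu(s,h).$$

Property (N3) is a covering argument, given in Appendix A.

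**Proof of (N1).** First suppose $\nu$ is finitely supported. By slightly increasing the intercept of $h$, choose $w$ with $h(x)\langle w,x\rangle>0$ on the support. For all small $\eta$, we then have $h(X)\langle w,\tilde X\rangle>0$.

Fix such an $\eta$. We choose $A_t$ and $a_t$ inductively so that the second error in (9) is zero. The earlier choices give
$$\mathbb Em_t=\prod_{i<t}(1-a_i^\top\Lambda a_i)\ge3^{-T}.$$
Every proper subspace contains $\tilde X$ with probability at most $3^{-T-1}d^{-2}$. After reweighting by $m_t/\mathbb Em_t$, this probability is still below $\lambda$. Lemma 5.1 therefore supplies $A_t$.

Let $a_t$ be a net point nearest to $\widehat{A_t^{-\top}w}$. Since $\langle A_t^{-\top}w,u_t\rangle$ has the sign of $h(X)$, the third error is at most the mesh of $\mathcal N$.

To choose $\mu_t$, draw $n$ independent copies of $u_t$. The ball $\{\|B\|\le M\}$ has a $\delta/32$-net of size at most $(100M/\delta)^{d^2}$. By Hoeffding's inequality, some outcome has deviation at most $\delta/16$ on this net, and hence at most $\delta/8$ on all tests. Rounding the copies to $\mathcal N$ adds at most $\delta/8$.

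So for every small $\eta$, some name has $\mathrm{mis}^\eta_\nu(s,h)\le\delta/4$. Since $\Sigma$ is finite, one name $s$ does so along a sequence $\eta\to0$. All expectations in (9) are finite sums, so $\eta\mapsto\mathrm{mis}^\eta_\nu(s,h)$ is semialgebraic by the Tarski–Seidenberg theorem. A bounded semialgebraic function on $(0,1]$ is monotone near 0 and has a limit there [3]. Hence $\mathrm{mis}_\nu(s,h)\le\delta/4$.

For general $\nu$, (N3) provides a finitely supported distribution whose misfits are all within $\delta/4$ of those of $\nu$. ∎

**Proof of (N2).** Suppose $h$ and $h'$ both have misfit below $\delta$ for the name $s$. For a common small $\eta$, choose frames $(A_t)$ for $h$ and $(A_t')$ for $h'$ that make every error in (9) smaller than $\delta$. Define $u_t,m_t$ and $u_t',m_t'$ from the same $X$ and $\xi$.

The second error gives $\mathbb Em_{t+1}\le(1-\lambda)\mathbb Em_t+\delta$. Therefore
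$$\mathbb Em_{T+1}\le e^{-T/d^2}+d^2\delta<\rho/2.$$
Let $t^\star\le T+1$ be the first index with $\mathbb Em_{t^\star}<\rho/2$. We claim that
$$\mathbb E\|u_t-u_t'\|\le\theta\qquad\text{for all }t<t^\star.\tag{10}$$

Assume (10) for the indices before $t$. Then $\mathbb E|m_t-m_t'|\le2T\theta$. Under the probability measure with density $m_t/\mathbb Em_t$, the second moment matrices of both $u_t$ and $u_t'$ are thus within
$$\frac{\delta+2T\theta}{\rho/2}\le\frac{6T\theta}\rho=\frac1{2000d^3}$$
of $\Lambda$. We have $u_t'=\widehat{gu_t}$ for the frame $g=A_t'A_t^{-1}$. By Lemma 5.2, $g$ is tame.

Tameness is a property of $g$ alone, so we may now return to the *unweighted* measure. The first error in (9) gives $\mathrm{dist}(u_t,u_t')\le2\delta$. By Lemma 5.5,
$$\mathbb E\|u_t-u_t'\|\le7d/K+200d^2K^2\delta\le\theta.$$
This proves (10). The errors of earlier rounds were used only to establish tameness, which is why they do not compound.

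On the event $h(X)\ne h'(X)$, checking the two possible signs of $\langle a_t,u_t\rangle$ gives
$$|\langle a_t,u_t\rangle|\le\|u_t-u_t'\|+\big(-h(X)\langle a_t,u_t\rangle\big)_++\big(-h'(X)\langle a_t,u_t'\rangle\big)_+.$$
Also, $1\le m_{t^\star}+\sum_{t<t^\star}|\langle a_t,u_t\rangle|$ always holds. Integrating over the event, and using (10) and the third error in (9), we obtain
$$\nu(h\ne h')\le\rho/2+T(\theta+2\delta)\le\rho.\qquad∎$$

## 6 Conclusion and future directions

With a reusable seed, fair linear classifiers can be made stable under retraining on every distribution, using polynomially many samples and losing arbitrarily little in fairness and accuracy. Without a seed, the fairness constraint alone can make this impossible.

Our algorithm searches exponentially many names, and we have not evaluated it empirically. It remains open to find the optimal sample complexity, and to make the method efficient given an oracle for Program (Fair). Another direction is a guarantee for each fixed individual, rather than for most of the population, that still returns a linear classifier.

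## A Proof of property (N3)

We use two standard facts.

- Any $k$ linear forms in $l$ variables have at most $(2k+1)^l$ sign patterns, counting zeros.
- (Pollard's inequality, [7, Theorem 29.1].) Suppose a class of $[-1,1]$-valued functions has, on any $N$ points, an $\alpha/8$-cover of size $C$ in the maximum norm. Then all its empirical means are within $\alpha$ of their expectations, except with probability $8Ce^{-N\alpha^2/512}$.

Fix $\eta$ and a value of $\xi$. Since $x_d=1$, we have $A_t(x+\eta\xi)=G_tx$ for the invertible matrix $G_t=A_t(I+\eta\xi e_d^\top)$, where $e_d$ is the last coordinate vector.

Now allow arbitrary invertible $G_1,\dots,G_T$ and put $u_t=\widehat{G_tx}$. Consider the $[-1,1]$-valued functions of $x$
$$\varphi_B(u_t),\qquad m_t\big(\langle b,u_t\rangle^2-b^\top\Lambda b\big),\qquad\big(-h(x)\langle a_t,u_t\rangle\big)_+,$$
where $t\le T$, $\|B\|\le M$, $\|b\|=1$, $a_1,\dots,a_T\in\mathcal N$, and $h$ is linear.

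Suppose all their empirical means are within $\alpha$ of their expectations. Averaging over $\xi$ and taking suprema over $B$ and $b$ shows that each error in (9) changes by at most $\alpha$ when $\nu$ is replaced by $\nu_N$. Maxima, infima and upper limits preserve this bound. So it suffices to cover this class on any points $x_1,\dots,x_N$.

Each function is $2M$-Lipschitz in $(u_1,\dots,u_T)$ for the distance $\max_t\|u_t-u_t'\|$. Take a net $\mathcal N'$ of the sphere with mesh $\gamma=\alpha/(100M)$ and at most $(3/\gamma)^d$ points. If unit vectors $v,v'$ satisfy $\|v-v'\|>2\gamma$, then a net point nearest to $\widehat{v-v'}$ has inner products of opposite signs with them.

Thus the signs of $\langle c,G_tx_i\rangle$, over $c\in\mathcal N'$, $t\le T$ and $i\le N$, determine every $u_t(x_i)$ to within $2\gamma$. These are linear forms in the $Td^2$ entries of the matrices. They have at most $(2TN|\mathcal N'|+1)^{Td^2}$ sign patterns.

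Also fix $t$, the vectors $a_1,\dots,a_T$, the labeling of the sample by $h$, and $\alpha/100$-approximations of $B$ and $b$. This yields an $\alpha/8$-cover with
$$\log C=O\Big(Td^3\log\frac{NM}{\alpha\delta}\Big).$$
Since $T$, $\log M$ and $1/\delta$ are polynomial in $d/\rho$, Pollard's inequality gives (N3) with the sample bound stated in Theorem 3.2. ∎
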